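# Partial Regularization of Monotone Equilibrium Problems: Exact Conditions and Generic Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Browder–Tikhonov regularization of a monotone equilibrium problem on a product $X\times Y$ of reflexive Banach spaces when only the variable $x\in X$ is regularized. Konnov proved convergence when the feasible set is bounded in $y$ or the bifunction is uniformly monotone in $y$. We show that, if the initial and the regularized problems are solvable, the $x$-components converge strongly with no condition on $y$, and we identify their limit. The other conclusions of Konnov's main theorem hold under a coercivity condition which is also necessary when $\dim Y<\infty$. For all linear perturbations in $y$ outside a set of first category, solvability of the perturbed problem alone gives strong convergence of both components. If $\dim Y<\infty$, this is true for almost every perturbation, and the $y$-components converge at the rate $o(\sqrt\varepsilon)$, which cannot be improved.

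*Mathematics Subject Classification.* 47J20, 47H05, 65J20.

*Key words and phrases.* Equilibrium problems, partial regularization, monotone bifunctions, generic convergence.

## 1. Introduction

Consider a convex set $U$ in the product $X\times Y$ of two real Banach spaces and a bifunction $f:U\times U\to\mathbb R$ which vanishes on the diagonal. The equilibrium problem (EP) asks for a point $u^*\in U$ with

$$f(u^*,v)\ge0\quad\forall v\in U.\tag{1}$$

Minimization problems, saddle point problems and variational inequalities can all be written in this form [2]. We denote the solution set by $U^*$ and write $u=(x,y)$, $v=(z,w)$ and $Pu=x$. Indices are passed on to the components. Partial regularization replaces (1) by the problem of finding $u^\varepsilon\in U$ with

$$f(u^\varepsilon,v)+\varepsilon h(x^\varepsilon,z)\ge0\quad\forall v\in U,\tag{2}$$

where $\varepsilon>0$ and the bifunction $h$ acts on $X$ only. For $Y=\{0\}$ this is the classical method of Browder [3] and Tikhonov.

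Konnov [1] studied (2) for a solvable monotone EP in reflexive spaces and a uniformly monotone $h$. His main result [1, Theorem 3.1] assumes that the projection $Y_U$ of $U$ onto $Y$ is bounded. It states that, as $\varepsilon\to0$, the $x$-components converge strongly to the point $\bar x$ determined by

$$\bar x\in PU^*,\qquad h(\bar x,z)\ge0\quad\forall z\in PU^*,\tag{3}$$

while the $y$-components have weak limit points $\bar y$, each with $(\bar x,\bar y)\in U^*$. Strong convergence of both components is proved in [1, Theorem 3.2] when $f$ is uniformly monotone in $y$. Neither assumption holds for the Lagrangian of a convex program, where $y$ is the multiplier. The later work known to us relaxes the monotonicity of $f$. Partial regularization of nonmonotone variational inequalities in Euclidean spaces is treated in [4] under a coercivity condition. Regularization of EPs under weak coercivity or pseudomonotonicity is treated in [5, 6, 7].

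We keep the monotonicity, convexity and continuity assumptions of [1] and address the assumptions on $y$.

- If (1) and (2) are solvable, then $x^\varepsilon$ converges strongly with no condition on $y$ (Theorem 3.1). The limit is selected by $h$ from a closed convex set $S\supseteq PU^*$, and it can differ from the point in (3).
- For a solvable EP, all conclusions of [1, Theorem 3.1] hold under a condition which covers both cases of [1]. It is equivalent to solvability of (2) under small linear perturbations in $y$ (Theorem 3.2). If $\dim Y<\infty$, it is necessary for those conclusions (Corollary 3.2).
- For all linear perturbations in $y$ outside a set of first category, solvability of the perturbed EP implies that its regularizations are solvable and that both components converge strongly (Theorem 3.3).
- If $\dim Y<\infty$, the last assertion holds for almost every perturbation, and the error in $y$ is $o(\sqrt\varepsilon)$ (Theorem 3.4).

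Section 4 shows that exceptional perturbations do occur and that the rate is optimal.

## 2. Definitions and Preliminary Results

An *equilibrium bifunction* is one that vanishes on the diagonal. It is *monotone* if $f(u,v)+f(v,u)\le0$ for all $u,v$. A function is *hemicontinuous* if it is continuous on line segments. The dual spaces are denoted by $X'$ and $Y'$. Our basic assumptions are those of [1].

**(A1)** *$X$ and $Y$ are reflexive, and $U$ is nonempty, closed and convex.*

**(A2)** *$f$ is a monotone equilibrium bifunction, hemicontinuous in its first argument, and convex and lower semicontinuous in its second.*

**(A3)** *$U^*\ne\emptyset$.*

On the regularizer we impose the following.

**(H)** *$h:X\times X\to\mathbb R$ is an equilibrium bifunction, hemicontinuous in its first argument, and convex and lower semicontinuous in its second. For each $z\in X$ there is an unbounded nondecreasing function $\theta_z:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that*

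$$h(x,z)+h(z,x)\le-\theta_z(\|x-z\|)\|x-z\|\quad\forall x\in X.\tag{4}$$

This is weaker than hypothesis (H1) of [1]. There $\theta_z$ is independent of $z$, and one also requires $|h(x,z)|\le\sigma(\|x\|)\|x-z\|$ with $\sigma$ nondecreasing and $\sigma(0)=0$.

We use two groups of known facts.

**Proposition 2.1** (see [2] and [1, Section 2]). *Let $K$ be a nonempty closed convex subset of a reflexive space, and let $g:K\times K\to\mathbb R$ have the properties in (A2).*

(i) *A point $u\in K$ solves the EP for $g$ on $K$ if and only if $g(v,u)\le0$ for all $v\in K$.*

(ii) *This EP is solvable if there is $v^0\in K$ with $g(u,v^0)<0$ for all $u\in K$ of sufficiently large norm.*

**Proposition 2.2.** *Let $M$ be a monotone set-valued operator from a reflexive space $F$ to $F'$.*

(i) (Rockafellar [8]) *$M$ is locally bounded at each interior point of its domain.*

(ii) (Kenderov [9]; see [10, Chapter 2]) *At each interior point $q$ of the domain, outside a set of first category, $M(q)$ is a singleton $\{\bar y\}$ and $\sup_{y'\in M(q')}\|y'-\bar y\|\to0$ as $q'\to q$.*

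(iii) (Mignot [11]) *If $\dim F<\infty$, then at almost every point $q$ of the domain, $M(q)$ is a singleton $\{\bar y\}$ and there is $L$ such that $\|y'-\bar y\|\le L\|q'-q\|$ whenever $y'\in M(q')$ and $q'$ is close to $q$.*

These results are usually stated for maximal monotone operators. The form above follows by passing to a maximal monotone extension.

In the rest of this section, (A1), (A2) and (H) are in force. Let $B(z)$ be the subdifferential of $h(z,\cdot)$ at $z$, and put $c(z)=\sup_xh(x,z)$.

**Lemma 2.1.** *Each $h(z,\cdot)$ is continuous, and $B$ is locally bounded with nonempty values. Moreover, $0\le c(z)<\infty$, and $h(x,z)\to-\infty$ as $\|x\|\to\infty$.*

*Proof.* A finite convex lower semicontinuous function on a Banach space is continuous and subdifferentiable. The operator $B$ is monotone by (4), so Proposition 2.2(i) applies. For $p\in B(z)$, inequality (4) gives
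$$h(x,z)\le\big(\|p\|-\theta_z(\|x-z\|)\big)\|x-z\|.$$
Together with $h(z,z)=0$, this proves the remaining assertions. □

For $q\in Y'$ define the perturbed bifunction
$$f_q(u,v)=f(u,v)-\langle q,w-y\rangle,$$
which again satisfies (A2). For $\varepsilon\ge0$, let $U^\varepsilon(q)$ be the solution set of (2) with $f_q$ in place of $f$, and let $M^\varepsilon(q)$ be its projection onto $Y$. We write $U^*(q)=U^0(q)$ and $U^\varepsilon=U^\varepsilon(0)$.

**Lemma 2.2.** *Let $\varepsilon\ge0$ and $u\in U^\varepsilon(q)$. Every $u'\in U^\varepsilon(q')$ satisfies*

$$\varepsilon\,\theta_x(\|x'-x\|)\|x'-x\|\le\langle q'-q,y'-y\rangle.\tag{5}$$

*Furthermore, there is $p\in B(x)$ such that*

$$f_q(u,v)+\varepsilon\langle p,z-x\rangle\ge0\quad\forall v\in U,\tag{6}$$

$$\langle q'-q,y-y'\rangle\le\varepsilon\langle p,x'-x\rangle\quad\forall q'\in Y',\ \forall u'\in U^*(q').\tag{7}$$

*Proof.* For (5), test the problems solved by $u$ and $u'$ at $u'$ and $u$, respectively. Add the inequalities and use (4) and the monotonicity of $f$.

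Next, $u$ minimizes the convex function $v\mapsto f_q(u,v)+\varepsilon h(x,z)$ over $U$, and the second term is continuous on $X\times Y$. The sum rule for subdifferentials gives (6). Adding (6) with $v=u'$ to $f_{q'}(u',u)\ge0$ gives (7). □

By (5), each $M^\varepsilon$ is monotone. Also, for $\varepsilon>0$ all points of $U^\varepsilon(q)$ have the same $x$-component, denoted by $x^\varepsilon(q)$.

We now introduce the set from which the method selects its limit:

$$S=\bigcap_{V,\ \delta}\ \operatorname{cl}P\{u\in U: f(v,u)\le\delta\ \ \forall v\in V\}.\tag{8}$$

Here $V$ runs over the finite subsets of $U$ and $\delta$ over the positive numbers. The set $S$ is closed, convex and independent of $h$. It contains $PU^*$ by Proposition 2.1(i).

**Lemma 2.3.** *Let $u\in U$, $\varepsilon>0$ and $\delta\ge0$ satisfy $f(u,v)+\varepsilon h(x,z)\ge-\varepsilon\delta$ for all $v\in U$. Then $h(x,z)\ge-\delta$ for all $z\in S$.*

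*Proof.* Let $z\in S$. Taking $V=\{u\}$ in (8), we find $v^j\in U$ with $z^j\to z$ and $f(u,v^j)\le1/j$. Hence $\varepsilon h(x,z^j)\ge-\varepsilon\delta-1/j$. Now use the continuity of $h(x,\cdot)$. □

## 3. Convergence Results

We begin with the regularized component. The auxiliary problems may be solved inexactly.

**Theorem 3.1.** *Assume (A1), (A2) and (H). Let $\varepsilon_k>0$ and $\delta_k\ge0$ tend to zero, and let $u^k\in U$ satisfy*

$$f(u^k,v)+\varepsilon_kh(x^k,z)\ge-\varepsilon_k\delta_k\quad\forall v\in U.\tag{9}$$

(i) *If $S=\emptyset$, then $\|x^k\|\to\infty$.*

(ii) *If $S\ne\emptyset$, in particular if (A3) holds, then $\{x^k\}$ converges strongly to the unique point $\bar x\in S$ with $h(\bar x,z)\ge0$ for all $z\in S$.*

(iii) *In case (ii), every weak limit point $\bar y$ of $\{y^k\}$ satisfies $(\bar x,\bar y)\in U^*$. If there is such a point, then $\bar x$ solves (3).*

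*Proof.* By monotonicity and (9),

$$f(v,u^k)\le\varepsilon_k(c(z)+\delta_k)\to0\quad\forall v\in U.\tag{10}$$

Thus each set in the intersection (8) contains $x^k$ for large $k$. These sets are closed and convex, so all weak limit points of $\{x^k\}$ lie in $S$. Since $X$ is reflexive, (i) follows.

Let $S\ne\emptyset$. The point $\bar x$ exists by Proposition 2.1(ii) and Lemma 2.1, and it is unique by (4). Lemma 2.3 gives $h(x^k,\bar x)\ge-\delta_k$. Hence $\{x^k\}$ is bounded by Lemma 2.1, and (4) yields
$$\theta_{\bar x}(\|x^k-\bar x\|)\|x^k-\bar x\|\le\delta_k-h(\bar x,x^k).$$
The function $h(\bar x,\cdot)$ is weakly lower semicontinuous and is nonnegative at every weak limit point of $\{x^k\}$. Therefore $\liminf h(\bar x,x^k)\ge0$, and $x^k\to\bar x$.

Finally, let $\bar y$ be a weak limit point of $\{y^k\}$. Then $\bar u=(\bar x,\bar y)\in U$, and (10) gives $f(v,\bar u)\le0$ for all $v\in U$. So $\bar u\in U^*$. Since $PU^*\subseteq S$, the point $\bar x$ solves (3). □

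The passage from weak to strong convergence is Browder's argument [3], also used in [1]. The set $S$ and Lemma 2.3 allow us to apply it without any limit point of $\{y^k\}$.

The next result shows that (3) already holds if the method is well defined for all translates of the regularizer. Its hypothesis $h(0,\cdot)\equiv0$ follows from (H1) of [1].

**Corollary 3.1.** *Assume (A1), (A2), (H) and $h(0,\cdot)\equiv0$. Suppose that for each $a\in X$ there is $\varepsilon>0$ such that (2) is solvable with $h_a(x,z)=h(x-a,z-a)$ in place of $h$. Then $S=PU^*$, so the limit in Theorem 3.1(ii) solves (3).*

*Proof.* Let $a\in S$, and let $u$ solve the problem regularized by $h_a$. Lemma 2.3 gives $h_a(x,a)\ge0$, while $h_a(a,x)=0$. By (4), $x=a$. Then $h_a(x,\cdot)\equiv0$, so $u\in U^*$ and $a\in PU^*$. □

We turn to the solvability of (2) and the boundedness of the $y$-components. The following condition replaces the assumptions on $y$ in [1].

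**(A4)** *If $u^k\in U$, $\{x^k\}$ is bounded, and $\inf_kf(u^k,v)>-\infty$ for each $v\in U$, then $\{y^k\}$ is bounded.*

Let $D$ be the set of all $q\in Y'$ for which there are $p\in X'$ and $u\in U$ with

$$f(u,v)\ge\langle p,z-x\rangle+\langle q,w-y\rangle\quad\forall v\in U.\tag{11}$$

**Theorem 3.2.** *Under (A1)–(A3) and (H), the following are equivalent:*

(a) *(A4) holds;*

(b) *for each $\varepsilon>0$, the set $U^\varepsilon(q)$ is nonempty for all $q$ in some neighbourhood of zero;*

(c) *$0\in\operatorname{int}\operatorname{conv}D$.*

*If they hold, then (2) is solvable for each $\varepsilon>0$, the set $\bigcup_{0<\varepsilon\le1}U^\varepsilon$ is bounded, and $x^\varepsilon$ converges strongly to the solution $\bar x$ of (3). For any $u^k\in U^{\varepsilon_k}$ with $\varepsilon_k\searrow0$, the sequence $\{y^k\}$ has weak limit points, and each such point $\bar y$ satisfies $(\bar x,\bar y)\in U^*$.*

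*Proof.* Fix $u^*\in U^*$.

(a)⇒(b). Suppose that $U^\varepsilon(q_k)=\emptyset$ for some $\varepsilon>0$ and $q_k\to0$. After dropping finitely many terms, choose $R_k\ge\|y^*\|$ with $R_k\to\infty$ and $R_k\|q_k\|\le1$. Put
$$U_k=\{u\in U:\|y\|\le R_k\},\qquad g_k(u,v)=f_{q_k}(u,v)+\varepsilon h(x,z).$$
Since $f(u,u^*)\le0$, we have
$$g_k(u,u^*)\le2+\varepsilon h(x,x^*)\quad\forall u\in U_k.$$
The right side is negative once $\|x\|$ exceeds a constant independent of $k$. By Proposition 2.1(ii), the EP for $g_k$ on $U_k$ has a solution $u^k$, and $\{x^k\}$ is bounded.

If $\|y^k\|<R_k$, then $u^k$ minimizes the convex function $g_k(u^k,\cdot)$ on $U$ locally, hence globally. This would give $u^k\in U^\varepsilon(q_k)$, so in fact $\|y^k\|=R_k\to\infty$. On the other hand, each $v\in U$ lies in $U_k$ for large $k$, and then $f(u^k,v)\ge-2-\varepsilon c(z)$. This contradicts (A4).

(b)⇒(c). By (6), $U^\varepsilon(q)\ne\emptyset$ implies $q\in D$.

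(c)⇒(a). Let $\{u^k\}$ satisfy the premises of (A4). For $q\in D$, take $p$ and $u$ from (11). Then
$$\langle q,y^k-y\rangle\le-f(u^k,u)-\langle p,x^k-x\rangle,$$
so $\sup_k\langle q,y^k\rangle<\infty$. This property passes to $\operatorname{conv}D$ and, by (c), to all of $Y'$. The uniform boundedness principle shows that $\{y^k\}$ is bounded.

Now assume (a)–(c). Solvability of (2) is contained in (b). For $u^\varepsilon\in U^\varepsilon$ with $0<\varepsilon\le1$, Lemma 2.3 gives $h(x^\varepsilon,x^*)\ge0$, so the points $x^\varepsilon$ form a bounded set. Also $f(u^\varepsilon,v)\ge-c(z)$ for all $v\in U$. By (A4), the points $y^\varepsilon$ form a bounded set. The rest follows from Theorem 3.1. □

Condition (A4) is trivial if $Y_U$ is bounded, so Theorem 3.2 contains [1, Theorem 3.1]. In [1, Theorem 3.2] one assumes instead that
$$f(u,v)+f(v,u)\le-\beta(\|y-w\|)\|y-w\|,$$
where $\beta$ is increasing and unbounded and $\beta(0)=0$. Taking $v=u^*$ gives (A4), and also $\beta(\|y^\varepsilon-y^*\|)\|y^\varepsilon-y^*\|\le\varepsilon c(x^*)$. Thus that theorem follows as well.

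The equivalence above is a partial counterpart of Rockafellar's relation between local boundedness and interiority [8]. Conditions of type (c) are familiar from the theory of composite monotone operators [12].

For finite-dimensional $Y$, condition (A4) can be read off from $U^*$ and cannot be weakened.

**Corollary 3.2.** *Assume (A1)–(A3), (H) and $\dim Y<\infty$, and let $x^*\in PU^*$. The following are equivalent:*

(a) *(A4) holds;*

(b) *the set $\{y:(x^*,y)\in U^*\}$ is bounded;*

(c) *(2) is solvable for each $\varepsilon>0$, and $\{y^k\}$ has a limit point whenever $u^k\in U^{\varepsilon_k}$ and $\varepsilon_k\searrow0$.*

*Proof.* We first make an observation. Let $g$ satisfy (A2) on $U$. Let $u^k\in U$ be such that $\{x^k\}$ is bounded, $\|y^k\|\to\infty$, and $\sup_kg(v,u^k)<\infty$ for each $v\in U$. Passing to a subsequence, we may assume that $y^k/\|y^k\|\to d\ne0$.

Let $u$ solve the EP for $g$, let $t>0$, and put $\lambda_k=t/\|y^k\|$. Then $(1-\lambda_k)u+\lambda_ku^k\to u+t(0,d)$. This limit lies in $U$, and
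$$g(v,u+t(0,d))\le\liminf_k\,[(1-\lambda_k)g(v,u)+\lambda_kg(v,u^k)]\le0\quad\forall v\in U.$$
Hence $u+t(0,d)$ is also a solution.

If (a) fails, the observation with $g=f$ shows that (b) fails. If (b) fails, choose $u^k=(x^*,y^k)\in U^*$ with $\|y^k\|\to\infty$. For $g(u,v)=f(u,v)+\varepsilon h(x,z)$ we have $g(v,u^k)\le\varepsilon h(z,x^*)$. So each $U^\varepsilon$ is empty or unbounded in $y$, and (c) fails. Finally, (a) implies (c) by Theorem 3.2. □

We now show that the strong convergence obtained in [1, Theorem 3.2] is typical, without any strengthened monotonicity of $f$. Put
$$Q=\{q\in Y':U^*(q)\ne\emptyset\},\qquad Q^\circ=Q\cap\operatorname{int}\operatorname{conv}D.$$
Clearly $Q\subseteq D$, and replacing $f$ by $f_q$ replaces $D$ by $D-q$. Thus $Q^\circ$ consists of those $q$ for which $f_q$ satisfies (A3) and (A4). In particular, $Q^\circ=Q$ if $Y_U$ is bounded. For $q\in Q^\circ$, Theorem 3.2 gives the limit $\bar x(q)=\lim_{\varepsilon\to0}x^\varepsilon(q)$, which solves (3) with $U^*(q)$ in place of $U^*$.

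**Theorem 3.3.** *Assume (A1) and (A2). There is a set $N\subseteq Y'$ of first category such that the following holds for every $q\in Q\setminus N$ and every $h$ satisfying (H). We have $q\in Q^\circ$, so all the sets $U^\varepsilon(q)$ are nonempty. Any points $u^\varepsilon\in U^\varepsilon(q)$ converge strongly, as $\varepsilon\to0$, to one and the same point $(\bar x(q),\bar y)\in U^*(q)$.*

*Proof.* Let $Q_n$ be the set of all $q$ for which $U^*(q)$ contains a point of norm at most $n$. This set is closed. Indeed, let $q_k\to q$ and $u^k\in U^*(q_k)$ with $\|u^k\|\le n$. The inequalities $f(v,u^k)\le\langle q_k,y^k-w\rangle$ show that every weak limit point of $\{u^k\}$ lies in $U^*(q)$.

Since $Q=\bigcup_nQ_n$, the set $Q\setminus\bigcup_n\operatorname{int}Q_n$ is of first category. Let $N$ be its union with the exceptional set of Proposition 2.2(ii) for $M^0$.

Let $q\in Q\setminus N$. Then $q\in\operatorname{int}Q_n\subseteq Q^\circ$ for some $n$, and $M^0(q)=\{\bar y\}$. Hence $(\bar x(q),\bar y)\in U^*(q)$. Choose $p^\varepsilon\in B(x^\varepsilon)$ as in Lemma 2.2. Since $x^\varepsilon\to\bar x(q)$, Lemma 2.1 shows that $p^\varepsilon$ is bounded for small $\varepsilon$.

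If $y^\varepsilon\ne\bar y$, take a unit functional $e\in Y'$ with $\langle e,y^\varepsilon-\bar y\rangle=\|y^\varepsilon-\bar y\|$. For small $\varepsilon$, the point $q'=q+\sqrt\varepsilon\,e$ lies in $Q_n$. Choose $u'\in U^*(q')$ with $\|u'\|\le n$. By (7),
$$\|y^\varepsilon-\bar y\|\le\|y'-\bar y\|+\sqrt\varepsilon\,\|p^\varepsilon\|\,\|x'-x^\varepsilon\|.$$
The first term tends to zero by Proposition 2.2(ii). The second does so because $p^\varepsilon$, $x'$ and $x^\varepsilon$ are bounded. □

The theorem says nothing if $Q$ itself is of first category. If $U$ is bounded, then $Q=Y'$, and it applies to a residual set of perturbations.

Our last result gives a rate. For a nonzero finite-dimensional subspace $Z\subseteq Y'$, put
$$|y|_Z=\max\{\langle e,y\rangle:e\in Z,\ \|e\|=1\}.$$

**Theorem 3.4.** *Assume (A1), (A2) and (H), and let $Z$ be as above. For almost every $q\in Q^\circ\cap Z$, with respect to Lebesgue measure on $Z$, any choice of $u^\varepsilon\in U^\varepsilon(q)$ and $\bar y\in M^0(q)$ satisfies*

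$$|y^\varepsilon-\bar y|_Z=o(\sqrt\varepsilon)\quad\text{as }\varepsilon\to0.\tag{12}$$

*In particular, if $\dim Y<\infty$, then the conclusions of Theorem 3.3 hold for almost every $q\in Q$, and $\|y^\varepsilon-\bar y\|=o(\sqrt\varepsilon)$.*

*Proof.* The set $Q^\circ$ is Borel because the sets $Q_n$ are closed. Fix $\varepsilon>0$. By Theorem 3.2(b), applied to $f_q$, each $q\in Q^\circ$ is an interior point of the domain of $M^\varepsilon$. So $M^\varepsilon$ is bounded near $q$, and (5) shows that $x^\varepsilon(\cdot)$ is continuous on $Q^\circ$.

The continuous maps $x^{1/k}(\cdot)$ converge to $\bar x(\cdot)$ pointwise on $Q^\circ$. Apply Egorov's theorem to the Borel functions $\|x^{1/k}(\cdot)-\bar x(\cdot)\|$. Up to a null set, $Q^\circ\cap Z$ is then a countable union of measurable sets $\Omega_i$ on which the convergence is uniform. Hence the restriction of $\bar x(\cdot)$ to each $\Omega_i$ is continuous.

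The operator which assigns to $q\in Z$ the restrictions to $Z$ of the elements of $M^0(q)$ is monotone. By Proposition 2.2(iii) and the Lebesgue density theorem, almost every $q\in Q^\circ\cap Z$ has two properties:

- $q$ belongs to some $\Omega_i$ and is a density point of it;
- there is $L$ such that $|y'-\bar y|_Z\le L\|q'-q\|$ whenever $\bar y\in M^0(q)$, $y'\in M^0(q')$, and $q'\in Z$ is close to $q$.

Fix such a point $q$ and a number $\kappa>0$. Put $t=\kappa\sqrt\varepsilon$, and choose a unit vector $e\in Z$ with $\langle e,y^\varepsilon-\bar y\rangle=|y^\varepsilon-\bar y|_Z$.

The ball in $Z$ with centre $q+te$ and radius $t/2$ occupies a fixed fraction of the ball with centre $q$ and radius $3t/2$. For all small $\varepsilon$ it therefore contains a point $q'\in\Omega_i$. Choose $u'=(\bar x(q'),y')\in U^*(q')$, and take $p^\varepsilon$ from Lemma 2.2. By (7),

$$\begin{aligned}
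\tfrac t2\,|y^\varepsilon-\bar y|_Z&\le\langle q'-q,y^\varepsilon-\bar y\rangle\\
&\le\langle q'-q,y'-\bar y\rangle+\varepsilon\langle p^\varepsilon,\bar x(q')-x^\varepsilon\rangle\\
&\le3Lt^2+\varepsilon\|p^\varepsilon\|\,\|\bar x(q')-x^\varepsilon\|.
\end{aligned}$$

As $\varepsilon\to0$, both $\bar x(q')$ and $x^\varepsilon$ tend to $\bar x(q)$, while $p^\varepsilon$ stays bounded. The last term is thus $o(\varepsilon)$, and
$$\limsup_{\varepsilon\to0}\varepsilon^{-1/2}|y^\varepsilon-\bar y|_Z\le6L\kappa.$$
Since $\kappa$ is arbitrary, (12) follows.

If $\dim Y<\infty$, take $Z=Y'$ (the case $Y=\{0\}$ is trivial). Then $|\cdot|_Z=\|\cdot\|$. The set $Q\setminus Q^\circ$ lies in the boundary of the convex set $\operatorname{conv}D$, so it is null. □

The choice $t\sim\sqrt\varepsilon$ is the usual balancing of Brøndsted–Rockafellar type [13]. The improvement from $O(\sqrt\varepsilon)$ to $o(\sqrt\varepsilon)$ comes from the approximate continuity of the selected solution $\bar x(\cdot)$.

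As an illustration, let $\varphi,g_1,\dots,g_m$ be continuous convex functions on a Hilbert space $X$, and consider the minimization of $\varphi(x)$ subject to $g(x)\le b$. Put
$$U=X\times\mathbb R^m_+,\qquad\Lambda(x,y)=\varphi(x)+\langle y,g(x)\rangle,\qquad f(u,v)=\Lambda(z,y)-\Lambda(x,w).$$
Then $U^*(-b)$ is the set of Kuhn–Tucker pairs. With $h(x,z)=\langle x,z-x\rangle$, problem (2) adds $\varepsilon\|x\|^2/2$ to the objective. Neither theorem of [1] applies. By Theorem 3.4, for almost every $b$ admitting a Kuhn–Tucker pair, the multipliers of the regularized programs exist and converge with error $o(\sqrt\varepsilon)$.

## 4. Sharpness of the Results

In this section $X=Y=\mathbb R$, $h(x,z)=x(z-x)$, and $f(u,v)=\varphi(v)-\varphi(u)$ with $\varphi$ convex. Then $U^\varepsilon(q)$ is the set of minimizers of $\varphi(x,y)-qy+\varepsilon x^2/2$ over $U$. For other pathologies of regularization paths, see [14].

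**Example 4.1.** The set $S$ in Theorem 3.1 cannot be replaced by $PU^*$ or by its closure. Let $U=\mathbb R\times[1,\infty)$ and
$$\varphi(x,y)=\max\{\tfrac12(1-x)_+^2,\ (2-x)^2/y\}.$$
Then $PU^*=\{2\}$. For $x<1$ and large $y$, the first term gives the maximum. Hence (2) is solvable for all $\varepsilon>0$, and $x^\varepsilon=1/(1+\varepsilon)\to1$.

The next two examples use the following construction. Given a nonempty compact set $\Gamma\subset\mathbb R^3$, let $K=\operatorname{conv}\Gamma$, let $U$ be the projection of $K$ onto the first two coordinates, and put
$$\varphi(x,y)=\min\{r:(x,y,r)\in K\}.$$
This function is finite, convex and lower semicontinuous on the compact set $U$, hence continuous on segments. All hypotheses of [1, Theorem 3.1] hold for every $f_q$, and $Q^\circ=\mathbb R$.

**Example 4.2.** The exceptional set in Theorem 3.3 can be nonempty. Let $\Gamma$ be the closure of
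$$\big\{\big(x,\ \sin\tfrac{x}{1-x},\ \tfrac12(1-x)^2\big):0\le x<1\big\}.$$
On $K$ we have $r\ge\frac12(1-x)^2$. By strict convexity, equality with $x<1$ holds only at points of this curve. Thus $U^\varepsilon$ consists of the single point $(1/(1+\varepsilon),\sin(1/\varepsilon))$, and $y^\varepsilon$ does not converge.

Finally, we show that the rate in Theorem 3.4 is optimal, using a series of Takagi–van der Waerden type.

**Proposition 4.1.** *Let $\rho:(0,\infty)\to(0,\infty)$ satisfy $\rho(\varepsilon)\to0$ as $\varepsilon\to0$. There is a problem of the above form such that $M^0(q)=\{q\}$ for all $q\in(0,1)$ and, for almost every $q\in(0,1)$ and any $u^\varepsilon\in U^\varepsilon(q)$,*
$$\limsup_{\varepsilon\to0}\frac{|y^\varepsilon-q|}{\rho(\varepsilon)\sqrt\varepsilon}=\infty.$$

*Proof.* Choose integers $n_1\ge6$ and $n_{j+1}\ge n_j+6$, and put
$$\ell_j=2^{-n_j},\qquad b_j=2^{-j}/\ell_j,\qquad\varepsilon_j=\ell_j/b_j=2^j\ell_j^2.$$
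Then $\varepsilon_j\to0$ and $\sum_{i<j}b_i\le b_j/31$. By taking the $n_j$ large enough, we also ensure that $\rho(\varepsilon_j)\le2^{-j}$. The function
$$\xi(t)=1+\sum_{j\ge1}b_j\operatorname{dist}(t,\ell_j\mathbb Z)$$
is continuous with values in $[1,2]$. Let $\Gamma=\{(\xi(t),t,t^2/2):0\le t\le1\}$. For $q\in(0,1)$, the linear function $r-qy$ has its only minimizer on $\Gamma$ at $t=q$. Hence $M^0(q)=\{q\}$.

Suppose that the fractional part of $q/\ell_j$ lies in $[1/8,1/4)$, and let $t_0\in[0,1]$ be the point of $\ell_j\mathbb Z$ nearest to $q$. We claim that $y=t_0$ for every $u\in U^{\varepsilon_j}(q)$.

By (2), the point $(x,y,\varphi(u))$ minimizes the linear function $(z,w,r)\mapsto r-qw+\lambda z$ on $K$, where $\lambda=\varepsilon_jx\in[\varepsilon_j,2\varepsilon_j]$. On $\Gamma$ this function equals, up to a constant,
$$\Phi(t)=\tfrac12(t-q)^2+\lambda\xi(t).$$
Put $d=|t-t_0|$. The terms of $\xi$ with index $i\ge j$ are nonnegative and vanish at $t_0$. The sum of those with $i<j$ has Lipschitz constant at most $b_j/31$. Since $\frac14+\frac2{31}<\frac13$, we obtain
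$$\Phi(t)-\Phi(t_0)\ge d\Big(\frac d2-\frac{\ell_j}3\Big)+\ell_j\operatorname{dist}(t,\ell_j\mathbb Z).$$
The right side is positive for $d>2\ell_j/3$. It is also positive for $0<d\le2\ell_j/3$, because then $\operatorname{dist}(t,\ell_j\mathbb Z)\ge d/2$. So the linear function has a unique minimizer on $\Gamma$, and hence on $K$. This proves the claim.

For such $q$ and $j$,
$$|y^{\varepsilon_j}-q|\ge\frac{\ell_j}8=\frac{2^{-j/2}}8\sqrt{\varepsilon_j}\ge\frac{2^{j/2}}8\,\rho(\varepsilon_j)\sqrt{\varepsilon_j}.$$
The condition on $q/\ell_j$ prescribes the binary digits of $q$ in positions $n_j+1$, $n_j+2$ and $n_j+3$. These events are independent, and each has measure $1/8$. By the Borel–Cantelli lemma, almost every $q\in(0,1)$ satisfies the condition for infinitely many $j$. □
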